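\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,a4wide}

\newcommand{\kmin}{\underline{k}}
\newcommand{\kmax}{\overline{k}}
\newcommand{\af}{\alpha_f}
\newcommand{\ap}{\alpha_p}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Jac}{\mathcal{J}}

\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large\textbf{Sharp frequency bounds for the Stokes-Darcy Neumann-Neumann method on a bounded flat interface}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\textbf{Abstract}
The optimized Neumann-Neumann weights for the Stokes-Darcy problem come from a Fourier analysis on an infinite interface, cut off at the frequency $\pi/L$. We determine what this cut-off should be for a bounded flat interface, when the subdomains lie on opposite sides of its plane, the fluid has no-slip walls, and the pressure is prescribed on the porous boundary away from that plane. In three dimensions, $\pi/L$ is the sharp lower bound if $L$ is the diameter of the disc with the same area as the interface. For bounded fluid domains, the sharp bound is $\sqrt2\,\pi/L$ in three dimensions and $4.809\ldots/L$ in two, where $L$ is then the diameter of the interface. For a fluid half-plane no bound $c/L$ holds, and the stationary iteration can diverge. On bounded domains, the predicted convergence factor is therefore a guaranteed bound for conforming finite elements on arbitrary meshes, provided that the upper cut-off bounds the discrete frequencies.

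\section{Introduction and problem setting}\label{sect:setting}

Splitting methods for the Stokes-Darcy problem \cite{DMQ,LSY} exchange data between a free fluid and a porous medium, and their parameters are usually tuned as if the interface were infinite. Here the interface has finite size. We write the points of $\R^d$, $d=2,3$, as $(x,y)\in\R\times\R^{d-1}$, and we set $H_f=\{x<0\}$ and $H_p=\{x>0\}$. Each of the regions $\Omega_f\subset H_f$ and $\Omega_p\subset H_p$ is either a bounded Lipschitz domain or the whole half-space. The interface $\Gamma\subset\partial\Omega_f\cap\partial\Omega_p$ is a nonempty bounded open Lipschitz subset of the plane $\{x=0\}$, and it need not be connected. The dimensionless equations are
\begin{equation}\label{eq:sd}
-\nabla\cdot\mathbf{T}=\mathbf{f}_f\,,\quad \nabla\cdot\mathbf{u}_f=0\quad\mbox{in }\Omega_f\,,\qquad
-\nabla\cdot(\boldsymbol{\eta}_p\nabla p_p)=f_p\quad\mbox{in }\Omega_p\,,
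\end{equation}
where $\mathbf{T}=2\mu_f\nabla^s\mathbf{u}_f-p_f\boldsymbol{I}$ and $\nabla^s$ is the symmetric gradient. The viscosity $\mu_f$ and the permeability $\boldsymbol{\eta}_p=\mbox{diag}(\eta_1,\eta_2\boldsymbol{I}_{d-1})$ are constant and positive, and $\eta_p=\sqrt{\eta_1\eta_2}$. With $\bn=(1,0)$, the coupling conditions are
\begin{equation}\label{eq:interf}
\mathbf{u}_f\cdot\bn=-(\boldsymbol{\eta}_p\nabla p_p)\cdot\bn\,,\qquad
-\bn\cdot\mathbf{T}\bn=p_p\,,\qquad
-(\mathbf{T}\bn)_\tau=\xi_f(\mathbf{u}_f)_\tau\qquad\mbox{on }\Gamma,
\end{equation}
where the Beavers-Joseph-Saffman coefficient $\xi_f\ge0$ is any bounded function. We impose $\mathbf{u}_f=\mathbf{0}$ on $\partial\Omega_f\setminus\Gamma$. Unless stated otherwise, $p_p=0$ on $\partial\Omega_p\cap H_p$, and the rest of $\partial\Omega_p\setminus\Gamma$ is impermeable. We measure the interface by
\begin{equation}\label{eq:L}
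L=\mbox{diam}\,\Gamma\quad\mbox{if }d=2\,,\qquad L=2\,(|\Gamma|/\pi)^{1/2}\quad\mbox{if }d=3\,.
\end{equation}

Mesh-independent convergence of a Dirichlet-Neumann method was proved in \cite{DQ}, and parameter-robust preconditioners were derived in \cite{Boon,BKKM,HKMW}. These results rest on norm equivalences with unspecified geometric constants. Explicit parameters are instead obtained by Fourier analysis, both for Robin-Robin methods \cite{DGG,DV} and for the Neumann-Neumann method of Discacciati and Robinson \cite{DR}. The size of the interface then enters only through the heuristic rule, taken from optimized Schwarz methods \cite{Gander}, that the lowest relevant frequency is $\pi/L$. Gander and Vanzan \cite{GV} showed that Fourier predictions can be inaccurate for the Stokes-Darcy coupling.

In this work, we ask what the lowest frequency really is, and which interface of a given size makes it smallest. Between two half-spaces, the frequencies of a segment and of a disc are zeros of Bessel functions (Proposition~\ref{prop:exact}). Our main result, Proposition~\ref{prop:main}, gives the optimal lower bounds in the setting above, for $d=3$ and for bounded fluid domains. These bounds are strong enough to absorb the loss caused by elements that are not exactly divergence free. The remaining case, a fluid half-plane, admits no such bound (Proposition~\ref{prop:other}). The resulting convergence estimate contains no unspecified constant (Proposition~\ref{prop:conv}). We also obtain a maximum principle for the interface pressure between two half-spaces (Proposition~\ref{prop:max}). We are not aware of earlier sharp bounds of this kind.

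Several ingredients are known. The decoupling of normal and tangential motion at the surface of an incompressible half-space is classical in contact mechanics \cite{Johnson}. The minimum $\pi/2$ of our model quotient on the unit disc is a case of Theorems 2 and 6(i) of Carneiro et al.\ \cite{Carneiro}, whose setting of de Branges spaces also underlies the higher eigenvalues. We give a direct derivation, with the tridiagonal matrix of \cite{GZ}, because we need a version with prescribed flux. The reduction of a zero-mean eigenvalue problem to two balls follows the work of Freitas and Henrot \cite{FH} on the Laplacian.

\section{Neumann-Neumann method on a bounded interface}

The interface variable is $\lambda=\mathbf{u}_f\cdot\bn$. Let $\Lambda$ be the space of functions in $H^{1/2}(\R^{d-1})$ that vanish outside $\Gamma$, and let $\Lambda_0$ be its subspace of functions with zero mean. The Steklov-Poincar\'e operators $\Sigma_f$ and $\Sigma_p$ are those of the quadratic forms
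\begin{equation}\label{eq:forms}
s_f(\lambda)=\inf_{\bv}\Big(2\mu_f\int_{\Omega_f}|\nabla^s\bv|^2+\int_\Gamma\xi_f|\bv_\tau|^2\Big)\,,\qquad
s_p(\lambda)=\sup_{q}\frac{(\int_\Gamma\lambda\,q)^2}{\int_{\Omega_p}\boldsymbol{\eta}_p\nabla q\cdot\nabla q}\,.
\end{equation}
Here $\nabla\bv\in L^2(\Omega_f)$, $\nabla\cdot\bv=0$, $\bv=\mathbf{0}$ on $\partial\Omega_f\setminus\Gamma$ and $\bv\cdot\bn=\lambda$ on $\Gamma$, while $q\in H^1(\Omega_p)$ is nonconstant and satisfies the Dirichlet condition. Let $X\subset\Lambda$ be the space where both forms are finite. The coupled problem is $(\Sigma_f+\Sigma_p)\lambda=\chi$ in $X'$, where $\chi$ collects the data. Given weights $\af,\ap>0$, the Neumann-Neumann method reads as follows.
\begin{enumerate}
\item Solve both local problems with flux $\lambda^{(m)}$ to obtain $\sigma^{(m)}=\chi-(\Sigma_f+\Sigma_p)\lambda^{(m)}$.
\item Solve both local problems with normal stress $\sigma^{(m)}$, and set
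\begin{equation}\label{eq:nn}
\lambda^{(m+1)}=\lambda^{(m)}+P\sigma^{(m)}\,,\qquad P=\af\,\Sigma_f^{-1}+\ap\,\Sigma_p^{-1}\,.
\end{equation}
\end{enumerate}
The inverses map $X'$ to $X$. Thus, if $X=\Lambda_0$, the additive constant in the stress is fixed by requiring zero net flux.

We consider two kinds of discretization. In a \emph{Galerkin discretization}, the forms \eqref{eq:forms} are restricted to a finite-dimensional space $X_h\subset X$. In a \emph{conforming finite element discretization}, both domains are bounded, $\bv$ and $q$ range over finite-dimensional subspaces of $H^1$ with the same boundary conditions, and all integrals are exact. The constraint $\nabla\cdot\bv=0$ is then tested against a pressure space that contains the constants, so the admissible normal traces form a space $X_h\subset\Lambda_0$. As in \cite{DR}, we assume that the discrete $\Sigma_p$ is invertible, so that \eqref{eq:nn} is defined.

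We set $\theta=1$ if the admissible velocities are exactly divergence free, which includes the continuous problem and its Galerkin discretizations. Otherwise, as for Taylor-Hood elements, we set $\theta=1/2$. With $\widehat\lambda(\bk)=\int e^{-\mathrm{i}\bk\cdot y}\lambda(y)\,dy$, we use the homogeneous norms
\[
\|\lambda\|_s^2=(2\pi)^{1-d}\int_{\R^{d-1}}|\bk|^{2s}\,|\widehat\lambda(\bk)|^2\,d\bk\,.
\]

\begin{proposition}\label{prop:compare}
The continuous forms on $\Lambda$ and the discrete forms on $X_h$ satisfy
\begin{equation}\label{eq:compare}
s_f(\lambda)\ge2\theta\mu_f\,\|\lambda\|_{1/2}^2\,,\qquad s_p(\lambda)\le\eta_p^{-1}\|\lambda\|_{-1/2}^2\,.
\end{equation}
The first relation is an equality, for every $\xi_f$, if $\Omega_f=H_f$. The second is an equality if $\Omega_p=H_p$.
\end{proposition}

\emph{Proof.} Extend $\bv=(v_1,\bv_\tau)$ by zero to $H_f$. Its trace and $\partial_x\bv$ are square integrable, so we can transform it in $y$. Let $r=|\bk|$, $w_1=\widehat v_1$ and $w_2=\mathrm{i}\,\bk\cdot\widehat{\bv}_\tau/r$. With primes denoting $\partial_x$, set
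\[
g_1=w_1'+rw_2\,,\qquad g_2=rw_2-w_1'\,,\qquad g_3=w_2'-rw_1\,.
\]
Then $g_1$ is the transform of $\nabla\cdot\bv$. Keeping only the strain components in the plane spanned by $\bn$ and $\bk$, we have $2|\widehat{\nabla^s\bv}|^2\ge|g_1|^2+|g_2|^2+|g_3|^2$. For almost every $\bk$, the functions $w_1,w_2$ grow at most like $|x|^{1/2}$. Integrating the derivative of $e^{rx}((1-rx)w_1+rx\,w_2)$ therefore gives
\[
\widehat\lambda(\bk)=\int_{-\infty}^0e^{rx}\,(g_1+rx\,g_2+rx\,g_3)\,dx\,.
\]
Both $\int_{-\infty}^0e^{2rx}dx$ and $\int_{-\infty}^02r^2x^2e^{2rx}dx$ equal $1/(2r)$. By the Cauchy-Schwarz inequality, $\int2|\widehat{\nabla^s\bv}|^2dx$ is at least $r|\widehat\lambda|^2$, and at least $2r|\widehat\lambda|^2$ if $g_1=0$. Integration in $\bk$ proves the first bound. In $H_f$, equality is attained by the divergence-free field
\begin{equation}\label{eq:ext}
\widehat v_1=(1-rx)\,e^{rx}\,\widehat\lambda\,,\qquad\widehat{\bv}_\tau=-\mathrm{i}\,\bk\,x\,e^{rx}\,\widehat\lambda\,.
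\end{equation}
Its tangential trace vanishes, so it satisfies the no-slip condition outside $\Gamma$ and the term with $\xi_f$ is zero.

Next, extend $q$ by zero to $H_p$. Then
\[
\int_0^\infty(\eta_1|\widehat q\,'|^2+\eta_2r^2|\widehat q\,|^2)\,dx\ge-\eta_pr\int_0^\infty(|\widehat q\,|^2)'\,dx=\eta_pr\,|\widehat q(0,\bk)|^2\,,
\]
and the second bound follows by duality. In $H_p$, equality is approached by $\widehat q=r^{-1}\widehat\lambda\,e^{-\sqrt{\eta_2/\eta_1}\,rx}$ restricted to $r>\varepsilon$, with $\varepsilon\to0$. $\Box$

\medskip

We have $X=\Lambda_0$ if $\Omega_f$ is bounded, by incompressibility, and also if $d=2$ and $\Omega_p=H_p$. In the other cases $X=\Lambda$. On $X$, the form $s_f$ defines a norm equivalent to that of $H^{1/2}$, and $s_p$ is continuous in $L^2$. Hence there is a basis of $X$, orthogonal for both forms, such that
\begin{equation}\label{eq:pencil}
\Sigma_f\lambda_j=2\mu_f\eta_p\,k_j^2\,\Sigma_p\lambda_j\,,\qquad0<k_1\le k_2\le\ldots\to\infty\,.
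\end{equation}
We call $k_j$ the \emph{frequencies} of the problem, and we define the discrete frequencies in the same way. Iteration \eqref{eq:nn} multiplies the $j$-th component of the error by $\rho(\af,\ap,k_j)$, where
\begin{equation}\label{eq:rho}
\rho(\af,\ap,k)=1-\ap(1+t)-\af(1+t^{-1})\,,\qquad t=2\mu_f\eta_pk^2\,.
\end{equation}
This is the reduction factor found in \cite{DR} for the infinite interface, so the geometry enters only through the $k_j$. By Proposition~\ref{prop:compare},
\begin{equation}\label{eq:quot}
k_1\ge\sqrt\theta\;\inf_{\lambda\ne0}\,\|\lambda\|_{1/2}\,/\,\|\lambda\|_{-1/2}\,,
\end{equation}
where $\lambda$ ranges over $X$ or $X_h$. Equality holds between two half-spaces.

\subsection{Exact frequencies of the segment and of the disc}

Let $J_\nu$ be the Bessel function of order $\nu$ and $z_\nu$ its first positive zero, which increases with $\nu>-1$. We recall that $z_{-1/2}=\pi/2$, $z_0=2.4048\ldots$ and $z_{1/2}=\pi$. We also set
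\[
F_k(\lambda)=\|\lambda\|_{1/2}^2-k^2\|\lambda\|_{-1/2}^2\,,\qquad w(s)=\sin s-s\cos s\,,
\]
and we note that $w>0$ on $(0,\pi)$.

\begin{proposition}\label{prop:exact}
Let $\Omega_f=H_f$ and $\Omega_p=H_p$.
\begin{enumerate}
\item[(a)] If $d=2$ and $\Gamma$ is a segment, the frequencies are $2z/L$, where $z$ runs over the positive zeros of $J_0$ and $J_1$. In particular, $k_1=2z_0/L$.
\item[(b)] If $d=3$ and $\Gamma$ is a disc, the frequencies are $2z/L$, where $z$ runs over the positive zeros of $J_{n-1/2}$, $n=0,1,\ldots$, counted twice for $n\ge1$. In particular, $k_1=\pi/L$. The minimum of the quotient in \eqref{eq:quot} over $\Lambda_0$ is $2\pi/L$.
\item[(c)] Let $d=3$, and let $\lambda\in H^{1/2}(\R^2)$ be radial and supported in $\{|y|\le R\}$. If $0<kR<\pi$, then
\begin{equation}\label{eq:flux}
F_k(\lambda)\ge\frac{k^3\cos kR}{4\,w(kR)}\,\Big(\int\lambda\Big)^2\,.
\end{equation}
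\end{enumerate}
\end{proposition}

\emph{Proof.} By scaling, we take for $\Gamma$ the unit ball of $\R^{d-1}$. We use the classical formulas \cite{Watson}
\begin{equation}\label{eq:bessel}
\frac{2\alpha}{r}J_\alpha=J_{\alpha-1}+J_{\alpha+1}\,,\qquad
\int_0^\infty J_\alpha J_{\alpha+2l}\,\frac{dr}{r}=\frac{\delta_{l0}}{2\alpha}\qquad(\alpha>0,\ l=0,1,\ldots)\,.
\end{equation}

The products of $(1-|y|^2)_+^{1/2}$ with polynomials are dense in $\Lambda$. Indeed, $C_c^\infty(\Gamma)$ is dense, the quotient of a test function by $(1-|y|^2)^{1/2}$ is a $C^1$ limit of polynomials, and bounded Lipschitz functions are multipliers of $H^{1/2}$. Both norms $\|\cdot\|_{\pm1/2}$ split according to the angular degree. We therefore fix a homogeneous harmonic polynomial $Y$ of degree $n$, with $n\in\{0,1\}$ if $d=2$, and set $\nu=n+(d-4)/2$.

By the formulas of Bochner and Sonine \cite[Ch.~IV]{SW}, the transform of $(1-|y|^2)_+^{l-1/2}\,Y(y)$, $l\ge1$, is a nonzero multiple of $Y(\bk/r)\,r^{-d/2}\,r^{1-l}J_{\nu+1+l}(r)$. By \eqref{eq:bessel}, $r^{1-l}J_{\nu+1+l}$ is a combination of $J_{\nu+2},J_{\nu+4},\ldots,J_{\nu+2l}$ with positive coefficients. Let $e_i=\sqrt{2(\nu+i)}\,J_{\nu+i}$. The $e_i$ with even $i\ge2$ are orthonormal in $L^2(dr/r)$. So, for a suitable constant $C_Y$, the elements of $\Lambda$ with angular part $Y$ are exactly those with
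\[
\widehat\lambda=C_Y\,Y(\bk/r)\,r^{-d/2}\sum_{i=2,4,\ldots}c_i\,e_i(r)\,,\qquad\|\lambda\|_{1/2}^2=\sum_ic_i^2<\infty\,.
\]
If $n\ge1$, then $\lambda$ has zero mean. If $n=0$, then $\widehat\lambda(0)$ is a nonzero multiple of $c_2$, and imposing zero mean amounts to replacing $\nu$ by $\nu+2$. The orders to be considered are thus $\nu=0,1$ in (a), and $\nu=n-1/2$ in (b), with $3/2$ in place of $-1/2$ on $\Lambda_0$. All of them exceed $-1$, so the $e_i$ with odd $i\ge1$ are orthonormal too.

Let $\Jac$ be the compact symmetric operator on square-summable sequences $(c_i)_{i\ge1}$ defined by
\[
(\Jac c)_i=\beta_{i-1}c_{i-1}+\beta_ic_{i+1}\,,\qquad\beta_0=0\,,\qquad\beta_i=\tfrac12\big((\nu+i)(\nu+i+1)\big)^{-1/2}\quad(i\ge1)\,.
\]
With $e(r)=(e_i(r))_{i\ge1}\in\ell^2$ and with $\delta_i$ the unit sequences, the recurrence in \eqref{eq:bessel} becomes
\begin{equation}\label{eq:jac}
(I-r\Jac)\,e(r)=(2\nu+2)^{-1/2}\,rJ_\nu(r)\,\delta_1\,.
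\end{equation}
If $c$ is supported on the even indices, this gives $r^{-1}\sum c_ie_i=\sum(\Jac c)_ie_i$, and hence $\|\lambda\|_{-1/2}=\|\Jac c\|_{\ell^2}$.

Two square-summable solutions of the rows $i\ge2$ of $(I-r\Jac)c=0$ are proportional, because their Wronskian is constant and tends to zero. By \eqref{eq:jac}, the positive eigenvalues of $\Jac$ are then simple and equal to $1/z$, where $J_\nu(z)=0$. Since $\Jac$ exchanges even and odd indices, the eigenvalues of $\Jac^2$ on the even indices are the numbers $z^{-2}$, each simple. This proves (a) and (b).

For (c), we have $R=1$, $\nu=-1/2$, $\beta_1=1/\sqrt3$, $Y=1$ and $C_Y=\sqrt{2\pi}$, whence $\int\lambda=2c_2/\sqrt3$. Let $\tilde e$ be the part of $e(k)$ with even indices. Applying $I+k\Jac$ to \eqref{eq:jac} and keeping the even indices, we find
\[
(I-k^2\Jac^2)\,\tilde e=\beta_1k^2J_{-1/2}(k)\,\delta_2\,.
\]
Thus $\tilde e$ is $F_k$-orthogonal to the hyperplane $\{c_2=0\}$. On that hyperplane $F_k\ge0$, because $k<z_{3/2}$. For a given $c_2$, the minimum of $F_k$ is therefore attained at $c_2\,\tilde e/e_2(k)$, and it equals
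\[
c_2^2\,\frac{k^2J_{-1/2}(k)}{3J_{3/2}(k)}=c_2^2\,\frac{k^3\cos k}{3\,w(k)}\,.
\]
Since $c_2^2=\frac34(\int\lambda)^2$, this is \eqref{eq:flux}. $\Box$

\subsection{Sharp bounds for the lowest frequency}

We now return to the general subdomains and interfaces of Sect.~\ref{sect:setting}, with $L$ given by \eqref{eq:L}.

\begin{proposition}\label{prop:main}
The following bounds hold for all $\mu_f$, $\eta_1$, $\eta_2$ and $\xi_f$.
\begin{enumerate}
\item[(a)] If $d=3$, the continuous problem has $k_1\ge\pi/L$. Equality requires $\Gamma$ to be a disc, and it holds for a disc between two half-spaces.
\item[(b)] If $\Omega_f$ is bounded, the continuous problem and both kinds of discretization satisfy
\begin{equation}\label{eq:main}
k_1\ge\sqrt\theta\;\frac{2z_0}{L}\quad\mbox{if }d=2\,,\qquad k_1\ge\sqrt\theta\;\frac{\sqrt2\,\pi}{L}\quad\mbox{if }d=3\,.
\end{equation}
For the continuous problem, neither constant can be increased.
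\end{enumerate}
In particular, $k_1\ge\pi/L$ for every conforming finite element discretization, on every mesh.
\end{proposition}

\emph{Proof.} Let first $d=3$. Then
\begin{equation}\label{eq:kernels}
\|\lambda\|_{1/2}^2=\frac1{4\pi}\iint\frac{(\lambda(y)-\lambda(y'))^2}{|y-y'|^3}\,dy\,dy'\,,\qquad
\|\lambda\|_{-1/2}^2=\frac1{2\pi}\iint\frac{\lambda(y)\lambda(y')}{|y-y'|}\,dy\,dy'\,.
\end{equation}
Let $\lambda^*$ be the symmetric decreasing rearrangement of $|\lambda|$. The classical rearrangement inequalities \cite[Lemma 7.17, Theorems 3.7 and 3.9]{LL} give
\begin{equation}\label{eq:rearr}
\|\lambda^*\|_{1/2}\le\|\lambda\|_{1/2}\,,\qquad\|\lambda^*\|_{-1/2}\ge\|\lambda\|_{-1/2}\,,
\end{equation}
and the second inequality is strict unless $|\lambda|$ is a translate of $\lambda^*$.

The function $\lambda^*$ is supported in a disc of diameter $L$, so \eqref{eq:quot} and Proposition~\ref{prop:exact}(b) give $k_1\ge\pi/L$. If equality holds, the set where the first eigenfunction is nonzero is a disc, up to a null set. By Proposition~\ref{prop:exact}(b) its diameter is at least $L$, so it fills $\Gamma$. This proves (a).

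For (b), let $0\ne\lambda\in\Lambda_0$. Its positive and negative parts $\lambda_\pm$ have the same integral $M>0$. Let $\pi R_\pm^2$ be the areas of the sets $\{\lambda_\pm>0\}$. Then $R_+^2+R_-^2\le L^2/4$, and we choose
\[
k=\frac{\pi}{R_++R_-}\ge\frac{\sqrt2\,\pi}{L}\,,\qquad s=kR_+\in(0,\pi)\,,\qquad\mbox{so that }kR_-=\pi-s\,.
\]
Since $\lambda_+\lambda_-=0$, formulas \eqref{eq:kernels} show that the interaction of the two parts increases $\|\lambda\|_{1/2}^2$ and decreases $\|\lambda\|_{-1/2}^2$. Thus $F_k(\lambda)\ge F_k(\lambda_+)+F_k(\lambda_-)$. We apply \eqref{eq:rearr} and \eqref{eq:flux} to each part. As $w(\pi-s)-w(s)=\pi\cos s$, we obtain
\[
F_k(\lambda)\ge\frac{M^2k^3}{4}\Big(\frac{\cos s}{w(s)}-\frac{\cos s}{w(\pi-s)}\Big)
=\frac{M^2k^3}{4}\;\frac{\pi\cos^2s}{w(s)\,w(\pi-s)}\ge0\,.
\]
Hence $\|\lambda\|_{1/2}\ge k\,\|\lambda\|_{-1/2}$, and \eqref{eq:quot} gives \eqref{eq:main} for $d=3$. For $d=2$, the set $\Gamma$ lies in a segment of length $L$, and \eqref{eq:main} follows from \eqref{eq:quot} and Proposition~\ref{prop:exact}(a).

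It remains to prove optimality. For $d=2$, take a segment and its first eigenfunction $\lambda\in\Lambda_0$. For $d=3$, take two discs of diameter $L/\sqrt2$, and let $\lambda$ be the difference of the two corresponding translates of the first eigenfunction. As the discs move apart, the interaction terms in \eqref{eq:kernels} vanish, so the quotient in \eqref{eq:quot} tends to $\sqrt2\,\pi/L$.

In both cases, fix $\lambda$, take $\Omega_p=H_p$, and let $\Omega_f$ be a half-ball of radius $D$. Let $\bv$ be the field \eqref{eq:ext}, and let $\bv_0$ be an admissible field for $\lambda$ in a fixed half-ball. Then $\bv-\bv_0$ is divergence free in $H_f$, with zero trace and square-integrable gradient. In a half-space, every such field is a limit in the gradient norm of smooth compactly supported divergence-free fields \cite{Heywood}. Therefore $s_f(\lambda)\to2\mu_f\|\lambda\|_{1/2}^2$ as $D\to\infty$, which proves optimality.

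The last statement follows from $\theta\ge1/2$ and $\sqrt2\,z_0>\pi$. $\Box$

\medskip

The lower bounds remain valid for any variable permeability that dominates $\boldsymbol{\eta}_p$, because this can only decrease $s_p$. The next result treats other porous boundary conditions, and it shows that the boundedness of $\Omega_f$ is essential in two dimensions.

\begin{proposition}\label{prop:other}
Let $\eta_1=\eta_2$. Let $\Omega_p$ be bounded and contain a half-ball of diameter $\ell$ whose flat face contains $\Gamma$.
\begin{enumerate}
\item[(a)] Let $\Omega_f$ be bounded, and impose any combination of Dirichlet and no-flux conditions on $\partial\Omega_p\setminus\Gamma$. Then the continuous and the discrete problems satisfy $k_1\ge\sqrt{2\theta}\,z_0/\ell$ if $d=2$, and $k_1\ge2\pi\sqrt{\theta/3}\,/\ell$ if $d=3$.
\item[(b)] Let $d=2$ and $\Omega_f=H_f$, let $\Gamma$ be a segment concentric with the half-disc, and impose the boundary conditions of Sect.~\ref{sect:setting}. Then the continuous problem satisfies
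\begin{equation}\label{eq:open}
(k_1L)^2\le\frac{8}{0.9+\log(\ell/L)}<\pi^2\,,\qquad k_2\ge\frac{2z_0}{L}\,.
\end{equation}
\end{enumerate}
\end{proposition}

\emph{Proof.} (a) Let $\lambda\in\Lambda_0$ and $q\in H^1(\Omega_p)$. Restrict $q$ to the half-ball, reflect it evenly, and subtract its mean over the sphere, which does not change $\int_\Gamma\lambda q$. Extend it outside the ball by the decaying harmonic function. For a spherical harmonic of degree $n\ge1$, the ratio of the exterior and interior harmonic energies is $(n+d-2)/n\le d-1$. So the energy of the extension in $H_p$ is at most $d$ times that of $q$ in $\Omega_p$.

The extension decays like the power $1-d$ of the distance, and it is therefore a limit in energy of its smooth truncations. Proposition~\ref{prop:compare} for $H_p$ gives $s_p(\lambda)\le d\,\eta_p^{-1}\|\lambda\|_{-1/2}^2$. The claim follows from the bound for $s_f$ and from the minima over $\Lambda_0$ in Proposition~\ref{prop:exact}.

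(b) Scale so that $\Gamma=(-1,1)$, and let $D=\ell/L\ge1$ be the radius of the half-disc. Restricting the supremum in \eqref{eq:forms} to functions supported in the half-disc, and using its Green's function, we get
\[
s_p(\lambda)\ge\frac1{\pi\eta_p}\iint\log\frac{D^2-yy'}{D\,|y-y'|}\,\lambda(y)\lambda(y')\,dy\,dy'\,.
\]
Take the semicircle density $\lambda=\frac2\pi(1-y^2)^{1/2}$. Then $\widehat\lambda=2J_1(r)/r$, so $\|\lambda\|_{1/2}^2=2/\pi$ by \eqref{eq:bessel}. Its logarithmic energy is $-\iint\log|y-y'|\,\lambda(y)\lambda(y')\,dy\,dy'=\log2+\frac14$. Its even moments satisfy $m_2=\frac14$ and $m_{2j+2}/m_{2j}=\frac{2j+1}{2j+4}\le\frac j{j+1}$, so that $m_{2j}\le1/(4j)$ for $j\ge1$. Expanding $\log(1-yy'/D^2)$, we find
\[
\pi\eta_p\,s_p(\lambda)\ge\log D+\log2+\frac14-\sum_{j\ge1}\frac1{32j^3}\ge\log D+0.9\,.
\]
Since $s_f(\lambda)=4\mu_f/\pi$, this gives $k_1^2\le2/(0.9+\log D)$, which is the first bound. The second follows from the min-max principle and Propositions~\ref{prop:compare} and \ref{prop:exact}(a), because $\Lambda_0$ has codimension one in $X=\Lambda$. $\Box$

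\subsection{Convergence analysis and choice of the parameters}

For two cut-offs $0<\kmin<\kmax$, let $a=2\mu_f\eta_p\kmin^2$ and $b=2\mu_f\eta_p\kmax^2$. The weights of \cite{DR}, which minimize the maximum of $|\rho|$ on $[\kmin,\kmax]$, are
\begin{equation}\label{eq:weights}
\ap=\big(1+ab+\tfrac12(\sqrt a+\sqrt b)^2\big)^{-1}\,,\qquad\af=ab\,\ap\,.
\end{equation}
We denote by $\varrho_h$ the maximum of $|\rho|$ over the discrete frequencies. It is both the spectral radius of the discrete iteration and its norm with respect to the energy $s_f+s_p$.

\begin{proposition}\label{prop:conv}
\begin{enumerate}
\item[(a)] If all the discrete frequencies lie in $[\kmin,\kmax]$, the weights \eqref{eq:weights} give $\varrho_h<(1+4\mu_f\eta_p\kmin^2)^{-1}$. In particular, take any conforming finite element discretization in the setting of Sect.~\ref{sect:setting}, $\kmin=\pi/L$, and any $\kmax$ above the largest discrete frequency. Then
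\begin{equation}\label{eq:guarantee}
\varrho_h<\frac{L^2}{L^2+4\pi^2\mu_f\eta_p}\,,\qquad
\mathrm{cond}\big(P(\Sigma_f+\Sigma_p)\big)<1+\frac{L^2}{2\pi^2\mu_f\eta_p}\,,
\end{equation}
where $\mathrm{cond}$ is the ratio of the extreme eigenvalues.
\item[(b)] For nested Galerkin spaces with dense union in $X$, we have
\[
\lim_{h\to0}\ \inf_{\af,\ap>0}\varrho_h=(1+4\mu_f\eta_pk_1^2)^{-1}\,,
\]
where $k_1$ is the lowest frequency of the continuous problem.
\item[(c)] For the same spaces, use \eqref{eq:weights} with $\kmin$ fixed and $\kmax\to\infty$ as $h\to0$. If $k_1^{-2}>\kmin^{-2}+2\mu_f\eta_p$, then $\varrho_h>1$ for small $h$. This happens in the setting of Proposition~\ref{prop:other}(b) if $\kmin=\pi/L$ and $\mu_f\eta_p\le L^2/200$.
\end{enumerate}
\end{proposition}

\emph{Proof.} With the weights \eqref{eq:weights}, formula \eqref{eq:rho} can be written as
\begin{equation}\label{eq:rhoid}
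\rho=-\rho_*+\ap\,\frac{(t-a)(b-t)}{t}\,,\qquad\rho_*=\tfrac12\,\ap(\sqrt b-\sqrt a)^2<\frac{b/2}{ab+b/2}=\frac1{1+2a}\,.
\end{equation}

(a) For $a\le t\le b$, the fraction $(t-a)(b-t)/t$ lies between $0$ and $(\sqrt b-\sqrt a)^2$, so $|\rho|\le\rho_*$. The eigenvalues of $P(\Sigma_f+\Sigma_p)$ are the values of $1-\rho$, and \eqref{eq:guarantee} follows from Proposition~\ref{prop:main}.

(b) Each Galerkin frequency converges from above to the corresponding $k_j$, and the largest one tends to infinity. Part (a) with $\kmin=k_1$ gives the upper bound. Conversely, consider weights with $\varrho_h\le1$. Evaluating \eqref{eq:rho} at the largest frequency shows that $\af\le2$ and $\ap\to0$. Pass to a subsequence along which $\varrho_h\to\varrho$ and $\af\to\alpha$. With $t_j=2\mu_f\eta_pk_j^2$, we get $\varrho\ge|1-\alpha(1+t_j^{-1})|$ for every $j$. Taking $j=1$ and $j\to\infty$ gives
\[
\varrho\ge\max\{|1-\alpha|,\,|1-\alpha(1+t_1^{-1})|\}\ge(1+2t_1)^{-1}\,.
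\]

(c) By \eqref{eq:rhoid}, the value of $\rho$ at the lowest discrete frequency tends to $(1-2a/t_1)/(1+2a)$. This is less than $-1$ exactly when $t_1^{-1}>a^{-1}+1$, which is the stated condition. Finally, \eqref{eq:open} gives $k_1^{-2}-(L/\pi)^2\ge(0.1125-\pi^{-2})L^2>L^2/100$. $\Box$

\medskip

The first bound in \eqref{eq:guarantee} is the limiting factor predicted in \cite{DR}. By part (b) and Proposition~\ref{prop:exact}, it is the exact optimal limit for a disc between two half-spaces, while for a segment between two half-planes $\pi$ must be replaced by $2z_0$.

\subsection{A maximum principle for the interface pressure}

The factor $k^2$ in \eqref{eq:rho} suggests that $\Sigma_f\Sigma_p^{-1}$ acts as a Laplacian. This remains true on a bounded interface between two half-spaces. Let $A=(-\Delta_y)^{1/2}$, $\delta^2=2\mu_f\eta_p$ and $f_p=0$. The datum $\chi$ is then the normal stress $p_0=-\bn\cdot\mathbf{T}\bn$ of the flow with $\mathbf{u}_f\cdot\bn=0$ on $\Gamma$. The interface pressure of the coupled problem is $p=p_0-2\mu_fA\lambda$. On $\Gamma$ it equals $\eta_p^{-1}A^{-1}\lambda$, up to a constant if $d=2$, so that
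\[
p-\delta^2\Delta_yp=p_0\qquad\mbox{in }\Gamma\,.
\]
No local boundary condition is prescribed on $\partial\Gamma$, but the following result holds.

\begin{proposition}\label{prop:max}
Let $\Omega_f=H_f$, $\Omega_p=H_p$ and $M_-\le0\le M_+$. If $M_-\le p_0\le M_+$ on $\Gamma$, then $M_-\le p\le M_+$ on $\Gamma$.
\end{proposition}

\emph{Proof.} By approximation in $L^2$, we may assume that $p_0\in C_c^\infty(\Gamma)$. Let $V\ge0$ be smooth, constant outside a compact set, and zero exactly on $\overline\Gamma$. With $A_\varepsilon=(\varepsilon^2-\Delta_y)^{1/2}$, the Lax-Milgram lemma gives $\lambda_\varepsilon\in H^{1/2}(\R^{d-1})$ such that
\[
(2\mu_fA_\varepsilon+\eta_p^{-1}A_\varepsilon^{-1}+\varepsilon^{-1}V)\,\lambda_\varepsilon=p_0\qquad\mbox{in }\R^{d-1}\,.
\]
By induction, $\lambda_\varepsilon\in H^s$ for all $s$. So $q=\eta_p^{-1}A_\varepsilon^{-1}\lambda_\varepsilon$ is smooth, vanishes at infinity, and solves
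\[
q+\delta^2(\varepsilon^2-\Delta_y)q+\eta_p\,\varepsilon^{-1}VA_\varepsilon q=p_0\,.
\]
At a positive global maximum, $-\Delta_yq\ge0$. Also $A_\varepsilon q\ge0$ there, because
\[
A_\varepsilon q=\frac1{2\sqrt\pi}\int_0^\infty(q-e^{-s\varepsilon^2}e^{s\Delta_y}q)\,s^{-3/2}\,ds\,.
\]
Hence $q\le M_+$, and similarly $q\ge M_-$.

Since $2\mu_fA_\varepsilon+\eta_p^{-1}A_\varepsilon^{-1}\ge2(2\mu_f/\eta_p)^{1/2}$, testing with $\lambda_\varepsilon$ bounds $\lambda_\varepsilon$, $A_\varepsilon^{\pm1/2}\lambda_\varepsilon$ and $(V/\varepsilon)^{1/2}\lambda_\varepsilon$ in $L^2$, uniformly in $\varepsilon$. Every weak limit $\tilde\lambda$ as $\varepsilon\to0$ therefore lies in $X$, and $A_\varepsilon^{\pm1/2}\lambda_\varepsilon$ converges weakly to $A^{\pm1/2}\tilde\lambda$. For $\phi\in X$, we have $V\phi=0$ and $A_\varepsilon^{\pm1/2}\phi\to A^{\pm1/2}\phi$ in $L^2$. So $\tilde\lambda$ solves the interface equation, and $\tilde\lambda=\lambda$. On $\Gamma$, the function $q=p_0-2\mu_fA_\varepsilon\lambda_\varepsilon$ then converges to $p$ as a distribution, and the bounds pass to the limit. $\Box$

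\section{Numerical values of the bounds}

Table~\ref{table:bounds} evaluates the lower bounds of Propositions~\ref{prop:main} and \ref{prop:other}. Each constant $c$ in it yields a valid cut-off $\kmin=c/L$, or $\kmin=c/\ell$ in the last two rows. The entries come from the formulas above, and no finite element computations were performed.

\begin{table}[bht]
\caption{Lower bounds for $k_1L$ (first four rows) and for $k_1\ell$ (last two rows). An asterisk marks the constants proved to be optimal.}\label{table:bounds}
\begin{center}
\begin{tabular}{cllll}
$d$ & Fluid region & Porous region & $\theta=1$ & $\theta=1/2$\\
\hline
2 & bounded & Sect.~\ref{sect:setting} & $2z_0\approx4.81$ * & $\sqrt2\,z_0\approx3.40$\\
2 & half-plane & Sect.~\ref{sect:setting} & no positive bound & --\\
3 & bounded & Sect.~\ref{sect:setting} & $\sqrt2\,\pi\approx4.44$ * & $\pi\approx3.14$\\
3 & half-space & Sect.~\ref{sect:setting} & $\pi\approx3.14$ * & --\\
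\hline
2 & bounded & Prop.~\ref{prop:other}(a) & $\sqrt2\,z_0\approx3.40$ & $z_0\approx2.40$\\
3 & bounded & Prop.~\ref{prop:other}(a) & $2\pi/\sqrt3\approx3.63$ & $2\pi/\sqrt6\approx2.57$\\
\hline
\end{tabular}
\end{center}
\end{table}

The lower cut-off matters mainly when the mesh resolves the length $\sqrt{\mu_f\eta_p}$. All the tests in \cite{DR} have $b<1$, and in that regime $\rho_*<b/2$ whatever $\kmin$ is. In the limit $h\to0$, Proposition~\ref{prop:conv}(b) shows that no choice of the two weights removes the dependence on $\mu_f\eta_p$. The divergence in Proposition~\ref{prop:conv}(c) concerns the stationary iteration only. Conjugate gradients still converge, and by \eqref{eq:open} just one frequency lies below $\pi/L$.

Finally, the analysis does not cover curved interfaces or traction-free fluid boundaries, for which the comparison with a half-space in Proposition~\ref{prop:compare} is not available. We have not estimated the largest discrete frequency, and we do not claim that $\theta=1/2$ is optimal for any particular pair of finite elements.

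\begin{thebibliography}{99}\small

\bibitem{Boon} W.M. Boon. A parameter-robust iterative method for Stokes-Darcy problems retaining local mass conservation. \emph{ESAIM Math. Model. Numer. Anal.}, 54:2045--2067, 2020.

\bibitem{BKKM} W.M. Boon, T. Koch, M. Kuchta, and K.-A. Mardal. Robust monolithic solvers for the Stokes-Darcy problem with the Darcy equation in primal form. arXiv:2110.07486.

\bibitem{Carneiro} E. Carneiro, C. Gonz\'alez-Riquelme, L. Oliveira, A. Olivo, S. Ombrosi, A.P. Ramos, and M. Sousa. Sharp embeddings between weighted Paley-Wiener spaces. arXiv:2304.06442.

\bibitem{DGG} M. Discacciati and L. Gerardo-Giorda. Optimized Schwarz methods for the Stokes-Darcy coupling. \emph{IMA J. Numer. Anal.}, 38:1959--1983, 2018.

\bibitem{DMQ} M. Discacciati, E. Miglio, and A. Quarteroni. Mathematical and numerical models for coupling surface and groundwater flows. \emph{Appl. Numer. Math.}, 43:57--74, 2002.

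\bibitem{DQ} M. Discacciati and A. Quarteroni. Convergence analysis of a subdomain iterative method for the finite element approximation of the coupling of Stokes and Darcy equations. \emph{Comput. Vis. Sci.}, 6:93--103, 2004.

\bibitem{DR} M. Discacciati and J. Robinson. Optimized Neumann-Neumann method for the Stokes-Darcy problem. arXiv preprint, April 2023.

\bibitem{DV} M. Discacciati and T. Vanzan. Optimized Schwarz methods for the time-dependent Stokes-Darcy coupling. \emph{IMA J. Numer. Anal.}, 44:2251--2276, 2024.

\bibitem{FH} P. Freitas and A. Henrot. On the first twisted Dirichlet eigenvalue. \emph{Comm. Anal. Geom.}, 12:1083--1103, 2004.

\bibitem{Gander} M.J. Gander. Optimized Schwarz methods. \emph{SIAM J. Numer. Anal.}, 44:699--731, 2006.

\bibitem{GV} M.J. Gander and T. Vanzan. On the derivation of optimized transmission conditions for the Stokes-Darcy coupling. In \emph{Domain Decomposition Methods in Science and Engineering XXV}. Springer, 2020.

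\bibitem{GZ} J. Grad and E. Zakraj\v{s}ek. Method for evaluation of zeros of Bessel functions. \emph{J. Inst. Math. Appl.}, 11:57--72, 1973.

\bibitem{Heywood} J.G. Heywood. On uniqueness questions in the theory of viscous flow. \emph{Acta Math.}, 136:61--102, 1976.

\bibitem{HKMW} X. Hu, M. Kuchta, K.-A. Mardal, and X. Wang. Parameter-robust preconditioner for Stokes-Darcy coupled problem with Lagrange multiplier. arXiv:2503.19261.

\bibitem{Johnson} K.L. Johnson. \emph{Contact Mechanics}. Cambridge University Press, 1985.

\bibitem{LSY} W.J. Layton, F. Schieweck, and I. Yotov. Coupling fluid flow with porous media flow. \emph{SIAM J. Numer. Anal.}, 40:2195--2218, 2003.

\bibitem{LL} E.H. Lieb and M. Loss. \emph{Analysis}. American Mathematical Society, 2nd edition, 2001.

\bibitem{SW} E.M. Stein and G. Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.

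\bibitem{Watson} G.N. Watson. \emph{A Treatise on the Theory of Bessel Functions}. Cambridge University Press, 2nd edition, 1944.

\end{thebibliography}

\end{document}
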